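# 2k − 1 Intervals Are as Good as k Clusters: The Exact Price of Convexity for Pyramidal Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a pyramidal (Robinson) dissimilarity, the sum of within-cluster dissimilarities need not be minimized by a convex clustering, that is, by intervals of the compatible ordering. For all $k$ and $m$ we determine the exact worst-case ratio between the best clustering into $m$ intervals and the best unrestricted clustering into $k$ clusters. With $2k-1$ intervals nothing is lost. For each positive integer $q$, $(q+1)k-1$ intervals achieve at most $1/q$ of the unrestricted optimum, and no smaller number does so for all instances. No triangle inequality is assumed. When the largest within-cluster sum is minimized and the units carry weights, the exact number of intervals needed to match $k$ clusters is $3k-2$.

**Key Words.** Convex clustering, Min-sum clustering, Pyramidal dissimilarity, Ultrametric, Dynamic programming.

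## 1. Introduction

This paper starts from a negative result of Batagelj, Korenjak-Černe, and Klavžar [4]. They proved that for pyramidal dissimilarities the criteria based on diameters, and the sum of dissimilarities to representatives, have convex optimal clusterings. These can be found by Fisher's dynamic programming [9] (see also [11]). For criteria based on the sum of all dissimilarities within a cluster they gave a counterexample [4, Theorem 2]. We ask how many additional intervals make up for this failure.

The setting is as follows.

- $E$ is a set of $n$ units with a linear ordering $\preceq$ and weights $w_X>0$.
- $d\ge0$ is symmetric, vanishes on the diagonal, and is *pyramidal* for $\preceq$: $d(X,Y)\le d(X',Y')$ whenever $X'\preceq X\preceq Y\preceq Y'$.
- A *clustering* is a partition of $E$. It is *convex* if its clusters are intervals.
- $p(C)=\sum_{X,Y\in C}w_Xw_Y\,d(X,Y)$ is the error of the cluster $C$.

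Let $\mathrm{OPT}_k$ be the least value of $\sum_C p(C)$ over clusterings with at most $k$ clusters. Let $\mathrm{CONV}_m$ be its least value over convex clusterings with at most $m$ clusters. The *price of convexity* $\pi(k,m)$ is the least $c$ such that $\mathrm{CONV}_m\le c\cdot\mathrm{OPT}_k$ in every instance. Our main result (Theorem 4) is that $\pi(k,m)=\infty$ for $m\le 2k-2$, and

$$\pi(k,m)=\frac1k\left(\frac{k-r}{q}+\frac{r}{q+1}\right)\quad\text{if } m=(q+1)k-1+r,\ \ q\ge1,\ \ 0\le r<k. \tag{1}$$

In particular,

$$\mathrm{CONV}_{2k-1}\le \mathrm{OPT}_k\le \mathrm{CONV}_k .$$

The closest earlier results are those of Boros and Hammer [7] and Boros and Hwang [8]. They give clustering problems on the line and in Euclidean space whose optimal partitions are nested. On a line this means that no two clusters alternate in the pattern $abab$. Such a partition has at most $2k-1$ runs, so the case $q=1$, $r=0$ is immediate for those problems. This argument is not available for pyramidal dissimilarities. If $d=1$ off the diagonal and the weights are $1,2,4,3$, the only optimal clustering into two clusters alternates.

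For metrics, min-sum clustering has a constant-factor approximation with $O(k)$ clusters [3], an $O(\log n)$-approximation with $k$ clusters [5], and an approximation scheme parametrized by $k$ [10]. These results use the triangle inequality. We have not found a published bound on $\pi(k,m)$.

The proof turns the question into one about positive definite principal submatrices. Section 3 settles this for ultrametrics. Section 4 reduces pyramidal dissimilarities to ultrametrics without any loss, and Section 5 returns to clusterings.

## 2. Criterion Functions and Quadratic Forms

In the notation of [4] we consider the criteria

$$SS:\quad \sum_{C\in\mathbf C}p(C),\qquad\qquad MS:\quad \max_{C\in\mathbf C}p(C).$$

Sums over pairs run over ordered pairs. We use two standard facts about symmetric matrices [6].

**(M1)** If $G$ has nonnegative entries and $w>0$, then $\operatorname{diag}\big((Gw)_X/w_X\big)-G$ is positive semidefinite. Its quadratic form is $\frac12\sum G_{XY}w_Xw_Y(\xi_X/w_X-\xi_Y/w_Y)^2$.

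**(M2)** A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. It stays positive definite when off-diagonal entries are moved toward zero.

For a dissimilarity $\delta$ and numbers $a_X>0$, put

$$Q(\xi)=\sum_X a_X\xi_X^2-\sum_{X,Y}\delta(X,Y)\,\xi_X\xi_Y. \tag{2}$$

A set $S$ is *$Q$-definite* if the principal submatrix $Q_S$ is positive definite. In that case let $g(S)=\mathbf 1^{\mathsf T}Q_S^{-1}\mathbf 1$, with $g(\emptyset)=0$. We write

$$\theta(x)=\frac{x}{1+x},\qquad x\ge0 .$$

**LEMMA 1.** *Let $S,S'$ be disjoint $Q$-definite sets, with $\delta=h>0$ on $S\times S'$. Then $S\cup S'$ is $Q$-definite if and only if $h^2g(S)g(S')<1$. In that case*

$$\theta(hg(S\cup S'))=\theta(hg(S))+\theta(hg(S')).$$

PROOF. Assume that both sets are nonempty, and write $g=g(S)$, $g'=g(S')$. The minimum of $Q$ over vectors on $S$ with coordinate sum $s$ is $s^2/g$. Prescribing the sums on $S$ and $S'$ therefore reduces $Q$ to $s^2/g+s'^2/g'-2hss'$. This form is positive definite exactly when $h^2gg'<1$. Then $g(S\cup S')=(g+g'+2hgg')/(1-h^2gg')$, which gives the identity. □

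## 3. Ultrametrics

Fix an integer $q\ge1$. Let $x:y=xy/(x+y)$ be the parallel sum [2], with $0:0=0$. For an integer $t=(q+1)j+r$ with $j\ge0$ and $0\le r\le q$, define

$$F_t(x,y)=qj+\begin{cases}r+\theta(x)+\theta(y),& r\le q-2,\\ q-1+\theta(x+y),& r=q-1,\\ q+\theta(x:y),& r=q.\end{cases}$$

The function $F_t$ is symmetric, and $F_t(x,y)\le t+\theta(x)+\theta(y)$.

**LEMMA 2.** *For nonnegative arguments the following hold.*

(a) *If $y\ge y'$, then $0\le F_t(x,y)-F_t(x,y')\le\theta(y)-\theta(y')$.*

(b) *If $uv\ge1$, then $F_{t'}(x,u)+F_{t''}(v,y)\ge F_{t'+t''+1}(x,y)$.*

(c) *The inequality $q\sum_i\theta(z_i)\ge F_t(x,y)$ is preserved when $x$, $y$, and all $z_i$ are multiplied by the same $c\ge1$.*

PROOF. (a) The derivatives of $\theta(x+y)$ and $\theta(x:y)=xy/(x+y+xy)$ with respect to $y$ lie between $0$ and $\theta'(y)$.

(b) By (a) we may assume $uv=1$, so that $\theta(u)+\theta(v)=1$. We first prove

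$$\theta(x+u)+\theta(v+y)\ge1+\theta(x:y), \tag{3}$$
$$\theta(x+u)+\theta(v:y)\ge\theta(x+y), \tag{4}$$
$$\theta(x:u)+\theta(v:y)\ge\theta(x:y). \tag{5}$$

For (3), put $\alpha=x+u$ and $\beta=v+y$. The left side equals $1+\theta\big((\alpha\beta-1)/(2+\alpha+\beta)\big)$, and

$$(\alpha\beta-1)(x+y)-xy(2+\alpha+\beta)=x^2v+y^2u-2xy\ge0 .$$

For the other two we use $\theta(x)\theta(y)\le\theta(x:y)\le\min(\theta(x),\theta(y))$. Inequality (4) is clear if $u\ge y$. Otherwise

$$\theta(x+y)-\theta(x+u)\le\theta(y)-\theta(u)\le\theta(y)\theta(v)\le\theta(v:y).$$

The left side of (5) is at least $\theta(x)\theta(u)+\theta(v)\theta(y)\ge\min(\theta(x),\theta(y))$.

Since $F_{t+q+1}=F_t+q$, and by symmetry, we may assume $t'\le t''\le q$. Put $t=t'+t''+1$ and let $\Sigma$ be the left side of (b). There are six cases.

*Case 1: $t''\le q-2$.* Here $\Sigma=t+\theta(x)+\theta(y)\ge F_t(x,y)$.

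*Case 2: $t'\le q-2$, $t''=q-1$.* Here $\Sigma\ge q+t'+\theta(x)$. On the other side, $F_t(x,y)$ equals $q+\theta(x:y)$ if $t'=0$, and $q+t'-1+\theta(x)+\theta(y)$ otherwise.

*Case 3: $t'\le q-2$, $t''=q$.* By (4) with $x=0$, we have $\Sigma\ge q+t'+\theta(x)+\theta(y)=F_t(x,y)$.

*Case 4: $t'=t''=q-1$.* For $q=1$ the claim is (3). For $q\ge2$, we have $\Sigma\ge2q-2+\theta(x)+\theta(y)=F_t(x,y)$.

*Case 5: $t'=q-1$, $t''=q$.* The claim is (4).

*Case 6: $t'=t''=q$.* The claim is (5).

(c) The function $\varphi(s)=cs/(1-s+cs)$ is increasing and concave on $[0,1]$. It fixes $0$ and $1$, and $\varphi(\theta(z))=\theta(cz)$. In each branch of the definition,

$$F_t(x,y)/q=j'+\bar s,\qquad \bar s=(s_1+\dots+s_q)/q,$$

where $j'$ is an integer and each $s_l$ is one of $0$, $1$, $\theta(x)$, $\theta(y)$, $\theta(x+y)$, $\theta(x:y)$. Multiplying $x$ and $y$ by $c$ replaces each $s_l$ by $\varphi(s_l)$.

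Decrease the numbers $\theta(z_i)$ until their sum is $j'+\bar s$. Among vectors in the unit cube with this sum, the sum of the $\varphi$-values is smallest at a vertex of the section, where it equals $j'+\varphi(\bar s)$. Hence

$$\sum_i\theta(cz_i)\ge j'+\varphi(\bar s)\ge j'+\frac1q\sum_l\varphi(s_l)=F_t(cx,cy)/q. \qquad\square$$

Assign a nonnegative *gap* to each pair of consecutive units, and let $\delta(X,Y)$ be the largest gap between $X$ and $Y$. We call such a $\delta$ a *gap ultrametric*. Let $\tilde Q$ be the form (2) with $a_X/q$ in place of $a_X$, and let $\tilde g$ be its associated function.

**THEOREM 1.** *Let $\delta$ be a gap ultrametric, and let $E$ be partitioned into $Q$-definite sets $C_1,\dots,C_k$. Then among any $(q+1)k-1$ disjoint intervals at least one is $\tilde Q$-definite.*

PROOF. Suppose that none is. Choose in each interval a minimal subset that is not $\tilde Q$-definite, call it a *block*, and delete all other units. The restriction of $\delta$ is again a gap ultrametric. Set the gaps between consecutive blocks to zero. By (M2), what remains of each $C_i$ is still $Q$-definite.

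For an interval $T$, let $t$ be the number of blocks contained in $T$. Let $U$ and $V$ be the incomplete blocks, possibly empty, at its left and right ends. If $T$ is a proper subset of one block, take $\{U,V\}=\{\emptyset,T\}$ in either order. Both $U$ and $V$ are $\tilde Q$-definite. We claim that

$$q\sum_{i=1}^k\theta\big(hg(C_i\cap T)\big)\ \ge\ F_t\big(h\tilde g(U),h\tilde g(V)\big) \tag{6}$$

for every $h>0$ that is at least as large as all gaps within $T$. We use induction on the size of $T$.

Suppose first that all gaps within $T$ vanish. Then $T$ contains no block, so $T=U\cup V$. The functions $g$ and $\tilde g=qg$ are additive on subsets of $T$. With $x=h\tilde g(U)$ and $y=h\tilde g(V)$, subadditivity of $\theta$ bounds the left side of (6) below by $q\theta((x+y)/q)$. This equals $F_0(x,y)$ for $q=1$. For $q\ge2$ it is at least $\theta(x)+\theta(y)=F_0(x,y)$, by concavity.

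Otherwise, by Lemma 2(c), we may take $h$ to be the largest gap within $T$. Cut $T$ at this gap into $T'\prec T''$. The gap lies inside a block $I$, and $\delta=h$ on $T'\times T''$. By Lemma 1, the left side of (6) is the sum of the left sides for $T'$ and $T''$. Use primes for the data of these two intervals, with $V'=T'\cap I$ and $U''=T''\cap I$.

(i) Suppose that $T''$ misses the last unit of $I$. Then $t=t'$, $U=U'$, and $V=V'\cup T''$. The inductive bound for $T''$ is $\theta(h\tilde g(T''))$, which equals $\theta(h\tilde g(V))-\theta(h\tilde g(V'))$ by Lemma 1. Lemma 2(a) now gives (6).

(ii) The case in which $T'$ misses the first unit of $I$ is symmetric.

(iii) In the remaining case $I=V'\cup U''$, $t=t'+t''+1$, $U=U'$, and $V=V''$. Since $I$ is not $\tilde Q$-definite, Lemma 1 gives $h\tilde g(V')\cdot h\tilde g(U'')\ge1$. Lemma 2(b) now gives (6).

Finally, let $T$ consist of all remaining units. Then $t=(q+1)(k-1)+q$, so the right side of (6) is $qk$. The left side is smaller, because $\theta<1$. □

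## 4. Pyramidal Dissimilarities

In this section $E$ is partitioned both into clusters $C_1,\dots,C_k$ and into intervals, again called blocks. Two units are *linked* if they lie in the same cluster but in different blocks. For $X,Y$ in one block, put $\kappa(X,Y)=q-1$ if they lie in the same cluster, and $\kappa(X,Y)=q$ otherwise.

A dissimilarity $\delta$ is an *obstruction* if there are numbers $a_X$ such that

$$\sum_Xa_X\xi_X^2-\sum_{X,Y\text{ linked}}\delta(X,Y)\,\xi_X\xi_Y\quad\text{is positive definite}, \tag{7}$$

$$\sum_{X\in I}a_Xw_X^2<\sum_{X,Y\in I}\kappa(X,Y)\,\delta(X,Y)\,w_Xw_Y\quad\text{for every block } I. \tag{8}$$

By (M2), an obstruction remains one if we increase it within blocks and decrease it between blocks.

A *profile* of a block $I$ consists of a number $D_I$ and numbers $L_X,R_X\in[0,D_I]$ for $X\in I$. Profiles of all blocks define a dissimilarity. For $X\prec Y$ it is

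$$\delta(X,Y)=\begin{cases}\min(R_X,L_Y),&X,Y\text{ in the same block},\\ \max(R_X,\ L_Y,\ \max_J D_J),&\text{otherwise},\end{cases} \tag{9}$$

where $J$ runs over the blocks strictly between those of $X$ and $Y$, if there are any. A profile is *monotone* if $L$ is nondecreasing and $R$ is nonincreasing. It is *full* if $\max(L_X,R_X)=D_I$ for all $X\in I$.

**LEMMA 3.** *Suppose that the profiles define an obstruction, and that the profile of a block $I$ is monotone. Then this profile can be replaced by a full one so that the profiles still define an obstruction.*

PROOF. Write $D=D_I$, and let $D^0$ be its initial value. Keep $a_X$ fixed for $X\notin I$. With the units of $I$ listed last, the matrix of (7) is

$$\begin{pmatrix}A&-B\\-B^{\mathsf T}&\operatorname{diag}(a_X)_{X\in I}\end{pmatrix}.$$

For every profile of $I$ with $D\le D^0$, the matrix $A$ is positive definite by (M2). So $G=B^{\mathsf T}A^{-1}B$ has nonnegative entries (if $I=E$, take $G=0$). With $w$ restricted to $I$, define

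$$\Phi=\sum_{X,Y\in I}\kappa(X,Y)\,\delta(X,Y)\,w_Xw_Y-w^{\mathsf T}Gw .$$

Initially the Schur complement $\operatorname{diag}(a_X)-G$ is positive definite. Hence, by (8), the initial value $\Phi^0$ is positive.

Conversely, any such profile with $\Phi>0$ defines an obstruction. To see this, put $a_X=(Gw)_X/w_X+\eta$ on $I$, with a small $\eta>0$. Then (7) follows from (M1), (8) holds for $I$, and (8) is unchanged for the other blocks. It therefore suffices to find a full profile with $\Phi>0$.

Let $K$ be the compact set of profiles with $D\le D^0$, together with a number $h\in[0,D]$, such that

- $\min(L_X,R_X)\le h\le\max(L_X,R_X)$ for all $X\in I$;
- $\max(L_X,h)$ is nondecreasing and $\max(R_X,h)$ is nonincreasing.

The initial profile belongs to $K$ with $h=\max_X\min(L_X,R_X)$, because monotonicity gives $\min(L_X,R_X)\le\max(L_Y,R_Y)$ for all $X,Y\in I$.

Choose $\varepsilon>0$ with $\varepsilon D^0<\Phi^0$, and take a maximizer of $\Phi-\varepsilon(D-h)$ on $K$. At this point $\Phi>0$. If $h=D$, the profile is full and we are done. Suppose that $h<D$. We shall find a direction of strict increase within $K$.

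The set $S=\{X\in I:R_X>h\}$ is an initial part of $I$, and $T=\{X\in I:L_X>h\}$ is a final part. They are disjoint. The units of $M=I\setminus(S\cup T)$ lie between them and satisfy $\max(L_X,R_X)=h$.

Let $\zeta=w$ on $I$ and $\zeta=A^{-1}Bw\ge0$ outside $I$. Along each motion below, the entries of $\delta$ are affine for a short time. Differentiating $\Phi$ gives

$$\dot\Phi=\sum_{X,Y\in I}\kappa(X,Y)\,\dot\delta(X,Y)\,w_Xw_Y-\sum_{X,Y\text{ linked}}\dot\delta(X,Y)\,\zeta_X\zeta_Y. \tag{10}$$

By (9), each $Z\notin I$ has a number $e_Z$, independent of the profile of $I$, with the following property. For $X\in I$ and outside units $Z\prec I\prec Z'$,

$$\delta(Z,X)=\max(e_Z,L_X),\quad \delta(X,Z')=\max(R_X,e_{Z'}),\quad \delta(Z,Z')=\max(e_Z,D,e_{Z'}).$$

Let $\lambda_i$ be the sum of $\zeta_Z$ over the units $Z\in C_i$ to the left of $I$ with $e_Z<D$. Let $\rho_i$ be the corresponding sum on the right. Writing $w(\cdot)$ for total weight, put

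$$\sigma_i=q\,w(S)-w(S\cap C_i),\qquad \tau_i=q\,w(T)-w(T\cap C_i).$$

*Case 1: $\lambda_i\ge\sigma_i$ and $\rho_i\ge\tau_i$ for some $i$.* Put $S^*=\{X:R_X=D\}\subseteq S$ and $T^*=\{X:L_X=D\}\subseteq T$. Decrease $D$ at unit rate, together with $R$ on $S^*$ and $L$ on $T^*$. For a short time we stay in $K$, and no entry of $\delta$ increases. Within $I$, only the entries between $S^*$ and $T^*$ change.

Let $s=w(S^*\cap C_i)$ and $t=w(T^*\cap C_i)$. Keeping only the cluster $C_i$ in the second sum of (10), we obtain

$$\tfrac12\dot\Phi\ \ge\ -\big(q\,w(S^*)w(T^*)-st\big)+\lambda_i\rho_i+\lambda_it+s\rho_i=(\lambda_i+s)(\rho_i+t)-q\,w(S^*)w(T^*).$$

The right side is nonnegative, because $\lambda_i+s\ge\sigma_i+s\ge q\,w(S^*)$ and similarly $\rho_i+t\ge q\,w(T^*)$. Since $D-h$ decreases, this contradicts maximality.

*Case 2: for every $i$, $\rho_i<\tau_i$ or $\lambda_i<\sigma_i$.* For $X\in M\cap C_i$, call $R_X$ the *preferred* parameter of $X$ if $\rho_i<\tau_i$. Otherwise call $L_X$ preferred.

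Increase the preferred parameters of any set of units of $M$ at unit rate. No entry of $\delta$ decreases. A moving $R_X$ increases $\delta(X,Y)$ at unit rate for all $Y\in T$, since $R_X\le h<L_Y$. Outside $I$ it affects only units $Z'$ on the right with $e_{Z'}\le h<D$. Its contribution to (10) is therefore at least $2w_X(\tau_i-\rho_i)>0$. In the same way, a moving $L_X$ contributes at least $2w_X(\sigma_i-\lambda_i)>0$. The pairs counted for different units $X$ are distinct.

If some preferred parameter is less than $h$, increase it alone. We stay in $K$, and $\dot\Phi>0$. Otherwise all preferred parameters equal $h$. Increase all of them together with $h$ (only $h$, if $M$ is empty). We again stay in $K$, now with $\dot\Phi\ge0$ and with $D-h$ decreasing. Either motion contradicts maximality. □

For a clustering $\mathbf C$ and $X\in C\in\mathbf C$, put $f(X)=\sum_{Y\in C}w_Yd(X,Y)$. The $SS$ value of $\mathbf C$ is $\sum_Xw_Xf(X)$.

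**THEOREM 2.** *Let $d$ be pyramidal, and let $\mathbf C$ have at most $k$ clusters. Among any $(q+1)k-1$ disjoint intervals there is one, $I$, with*

$$q\,p(I)\le\sum_{X\in I}w_Xf(X).$$

PROOF. Suppose that the inequality fails for all the intervals, and take them as blocks. Deleting the other units does not increase $f$, so we may assume that the blocks cover $E$. Put

$$a_X=\eta+\frac1{w_X}\sum_{Y\text{ linked to }X}w_Yd(X,Y).$$

For small $\eta>0$, (7) holds by (M1), and (8) holds by our assumption. Thus $d$ is an obstruction.

Give each block the monotone profile

$$L_X=d(\min I,X),\qquad R_X=d(X,\max I),\qquad D_I=d(\min I,\max I).$$

By pyramidality, (9) is at least $d$ within blocks and at most $d$ between blocks. So it is an obstruction. Applying Lemma 3 to the blocks in turn, we obtain an obstruction $\delta$ all of whose profiles are full.

Now reorder each block. First list the units with $R_X=D_I$ by increasing $L_X$. Then list the others, which have $L_X=D_I$, by decreasing $R_X$. In the new order $L$ is nondecreasing and $R$ is nonincreasing. Give consecutive units $X,X'$ of a block the gap $\min(R_X,L_{X'})$, and put zero gaps between blocks. Let $\delta^*$ be the resulting gap ultrametric.

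Within a block, the gaps after $X$ are at most $R_X$, the gaps before $Y$ are at most $L_Y$, and all gaps are at most $D_I$. Hence $\delta^*\le\delta$ between blocks.

Next let $X$ precede $Y$ in the new order of a block.

- If $R_Y=D_I$, the gap just before $Y$ equals $L_Y$.
- If $R_X<D_I$, the gap just after $X$ equals $R_X$.
- Otherwise a gap equal to $D_I$ lies between $X$ and $Y$.

Therefore $\delta^*(X,Y)\ge\min(R_X,L_Y)\ge\min(R_Y,L_X)$. This gives $\delta^*(X,Y)\ge\delta(X,Y)$, whichever of the two units came first originally. So $\delta^*$ is an obstruction.

Take numbers $a_X$ satisfying (7) and (8) for $\delta^*$. Add to $a_X$ the sum of $\delta^*(X,Y)w_Y/w_X$ over the units $Y$ in both the block and the cluster of $X$. Form $Q$ and $\tilde Q$ from these new numbers and $\delta^*$. By (7) and (M1), every cluster is $Q$-definite. By (8), $\tilde Q$ is negative on the restriction of $w$ to each block. This contradicts Theorem 1. □

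## 5. Convex Clusterings

To *split* a unit is to replace it by consecutive copies, at dissimilarity zero from each other, whose weights add up to its weight. Splitting preserves pyramidality and does not increase $\mathrm{OPT}_k$.

**LEMMA 4.** *Splitting units does not decrease $\mathrm{CONV}_m$.*

PROOF. Take a convex clustering of the copies. For each original unit choose one copy, independently and with probability proportional to its weight. The chosen copies induce a convex clustering of the original units. It has no more clusters, and its expected value equals the value of the given clustering. □

**THEOREM 3.** *For pyramidal $d$ and all positive integers $k,q$,*

$$\mathrm{CONV}_{(q+1)k-1}\le\mathrm{OPT}_k/q.$$

PROOF. Let $m=(q+1)k-1$, and define $f$ from an optimal clustering. Represent the units, in order, by consecutive segments of $[0,w(E)]$ with lengths $w_X$. Regard $d$ and $f$ as step functions. For a segment $J$ put

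$$\Delta(J)=q\iint_{J\times J}d-\int_Jf .$$

Fix $\varepsilon>0$. Starting from $b_0=0$, let $b_j$ be the first point after $b_{j-1}$ with $\Delta([b_{j-1},b_j])=\varepsilon$, as long as such a point exists. Split the units at these points, leaving each copy in the cluster of its original. This does not change $f$.

By Theorem 2, $b_m$ cannot exist. So the points $b_j$ divide $[0,w(E)]$ into at most $m$ segments. Each has $\Delta\le\varepsilon$, the last one by continuity. Summing and using Lemma 4, we get $q\,\mathrm{CONV}_m\le\mathrm{OPT}_k+m\varepsilon$. Now let $\varepsilon\to0$. □

The next lemma is known for Monge costs [1]. We include a short proof for our case.

**LEMMA 5.** *If $m=(1-\beta)m_0+\beta m_1$ is an integer and $0\le\beta\le1$, then*

$$\mathrm{CONV}_m\le(1-\beta)\,\mathrm{CONV}_{m_0}+\beta\,\mathrm{CONV}_{m_1}.$$

PROOF. Let $\nu_0,\nu_1$ be the indicator vectors of the cuts of optimal convex clusterings for $m_0,m_1$. Put $\nu=(1-\beta)\nu_0+\beta\nu_1$. Lay consecutive segments of lengths $\nu(1),\dots,\nu(n-1)$ along the line. Cut at position $s$ if the $s$th segment meets a uniformly random translate of $\mathbb Z$. This makes at most $m-1$ cuts.

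Two units stay together with probability $\max(0,1-\ell)$, where $\ell$ is the sum of $\nu$ over the positions between them. This is a convex function of $\nu$. At $\nu_0$ and $\nu_1$ it indicates whether the two units share a cluster. Taking expectations proves the lemma. □

**THEOREM 4.** *The price of convexity is infinite for $m\le2k-2$, and is given by (1) for $m\ge2k-1$. The same values hold if only ultrametrics with all weights equal to one are allowed.*

PROOF. The upper bound follows from Theorem 3 for $q$ and $q+1$, and Lemma 5 with $\beta=r/k$.

For the lower bound, arrange $2k-1$ groups of units in the order

$$B_1,\ B_2,\ \{Z_2\},\ B_3,\ \{Z_3\},\ \dots,\ B_k,\ \{Z_k\}.$$

Each $B_i$ has $N$ units. Their weight is $\varepsilon^2/N$ in $B_1$ and $1/N$ in $B_2,\dots,B_k$. Each $Z_i$ has weight $\varepsilon^3$. Put $d=1$ between distinct units of the same $B_i$ for $i\ge2$, and $d=\varepsilon^{-4}$ between all other distinct units. For $\varepsilon<1$ this is a pyramidal ultrametric. The clusters $B_2,\dots,B_k$ and $B_1\cup\{Z_2,\dots,Z_k\}$ show that $\mathrm{OPT}_k\le k+O(\varepsilon)$.

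Fix $N$ and let $\varepsilon\to0$. An interval that meets two groups contains a unit of weight $1/N$ and a unit of another group. Its error therefore tends to infinity. If $m\le2k-2$, every convex clustering has such an interval, so $\pi(k,m)=\infty$.

If $m\ge2k-1$, then for small $\varepsilon$ an optimal convex clustering has no such interval. It divides each $B_i$ into $j_i\ge1$ parts, with $\sum j_i\le m-k+1=qk+r$. A part containing a fraction $\alpha$ of $B_i$ has error $\alpha^2-\alpha/N$. Consequently

$$\mathrm{CONV}_m\ge\sum_{i=1}^k\Big(\frac1{j_i}-\frac1N\Big)\ge\frac{k-r}q+\frac r{q+1}-\frac kN .$$

Letting $N\to\infty$ gives (1). For rational $\varepsilon$ we can split the units into copies of equal weight and rescale. By Lemma 4 this does not lower the ratio. □

**THEOREM 5.** *Let $d$ be pyramidal. For every clustering with at most $k$ clusters there is a convex clustering with at most $3k-2$ clusters whose $MS$ value is no larger. For weighted units the number $3k-2$ cannot be reduced.*

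PROOF. Let $\mu$ be the $MS$ value of the given clustering. Theorem 3 provides at most $2k-1$ intervals with total error at most $k\mu$. If $\mu=0$, we are done.

Otherwise divide each interval $J$, from left to right, into maximal parts of error at most $\mu$. Suppose that this makes $s\ge1$ cuts in $J$. Each of the first $s$ parts, extended by the next unit, has error greater than $\mu$. The extended parts share no pair of units, so $p(J)>s\mu$. Hence fewer than $k$ cuts are added in total, which gives at most $3k-2$ intervals.

For sharpness, take $k$ single units of weight $\varepsilon$, separated by $k-1$ consecutive triples with weights $1,\varepsilon,1$. Put $d=1$ between distinct units of a triple and $d=2/\varepsilon$ between all other distinct units. Let the two heavy units of each triple form a cluster, and let all light units form one more. For small $\varepsilon$ this clustering has $k$ clusters and $MS$ value at most $2$.

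An interval that contains one of the single units and any other unit has error at least $4$. A whole triple has error $2+4\varepsilon$. So a convex clustering of value at most $2$ needs at least $k+2(k-1)$ clusters. □

## 6. Dynamic Programming and Clustering

Computing $\mathrm{OPT}_k$ is strongly NP-hard for weighted pyramidal instances when $k$ is part of the input. Indeed, if $d=1$ off the diagonal, the $SS$ value is $\sum_Cw(C)^2-\sum_Xw_X^2$, and minimizing it solves 3-Partition.

The convex problem is easy once the ordering is given. All interval errors can be computed in $O(n^2)$ operations from two-dimensional prefix sums. Let $P^*[i,s]$ be the least value of a convex clustering of the first $i$ units into at most $s$ clusters. Fisher's recurrence [4], [9] is

$$P^*[i,s]=\min_{1\le j\le i}\big(P^*[j-1,s-1]+p([j,i])\big),$$

with $P^*[0,s]=0$ and $P^*[i,0]=\infty$ for $i>0$.

By Theorem 3, running it up to $s=2k-1$ takes $O(kn^2)$ arithmetic operations and returns a convex clustering of value at most $\mathrm{OPT}_k$. The same table supplies the bounds

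$$P^*[n,2k-1]\le\mathrm{OPT}_k\le P^*[n,k].$$

Replacing the sum in the recurrence by a maximum and running to $s=3k-2$ gives the clustering promised by Theorem 5.

## 7. Conclusion

For pyramidal dissimilarities the criteria $SS$ and $MS$ may have no convex solution, but dynamic programming still matches their optimum with $2k-1$ and $3k-2$ clusters, respectively. For $SS$, formula (1) gives the exact worst case for every number of intervals. Our lower bound for $MS$ uses unequal weights, and we do not know whether fewer intervals suffice when all weights are equal.
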